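\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cst}{\mathsf{C}}
\newcommand{\cst}{\mathsf{c}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{How large a randomized experiment can be extracted from an instrumental variable sample under rank invariance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tedesco, Beyhum and Van Keilegom (2025) estimate the proportional hazards model with an endogenous treatment by running a Cox regression on artificial exogenous observations. We ask how many such ``proxies'' can be made from $n$ observations if their joint law must be close in total variation to that of a randomized experiment. Every method that is valid in the experiment is then valid on the proxies. We assume rank invariance, with a map between potential durations that is free of the covariates, as under proportional hazards. The treatment is discrete, and the instrument is randomized, has as many values, and is relevant at every rank. Censoring is independent of the duration and the covariates given the treatment and the instrument. If the log-density of the treatment, instrument and covariates given the latent rank is H\"older of order $s\le1$ in that rank, we construct $m$ proxies with error at most a constant times $(m/n^s)^{1/2}$. This finite sample bound needs no smoothness in time or in the covariates, and does not depend on the number of covariates. For a binary treatment, no procedure has uniformly vanishing error unless $m=o(n^s)$, even if the hazard ratio and the selection probabilities are known. If $s>1$ and there are neither covariates nor censoring, an experiment of size $\lambda n$ can be obtained with vanishing error by deleting observations, for every $\lambda$ below an explicit constant that no procedure can exceed.
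\end{abstract}

\section{Introduction}

The proportional hazards (PH) model of Cox (1972) comes with a large set of tools: standard errors, survival curves, confidence bands, diagnostics and variable selection methods. They have a causal meaning when the treatment is randomized. When it is endogenous and an instrumental variable (IV) is available, each tool has to be rebuilt and justified again.

Tedesco, Beyhum and Van Keilegom (2025), henceforth TBV, suggest a way to avoid this work. Under rank invariance, they embed the PH model in the instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005). They simulate exogenous ``proxy'' observations from a nonparametric fit and hand these to the usual estimator. They point out that other estimators could be used in the last step. However, all the proxies share the error of the first fit. The textbook standard errors do not apply, and each new estimator needs its own asymptotic theory. Their theory for the partial likelihood estimator covers one continuous covariate and smooth conditional distributions.

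In this paper we ask whether the return to exogenous data can be made complete. We want $m$ proxies whose \emph{joint} law is close in total variation to that of $m$ independent observations from a randomized experiment on the same population. Any guarantee on coverage, size or power that holds in the experiment then holds for the proxies up to that distance, whichever method is applied to them.

The answer depends on how smoothly selection varies with the latent rank. Let $s$ be the order of H\"older smoothness. The model, stated in Section \ref{sec:model}, has a discrete treatment and a randomized instrument that has the same number of values and is relevant at every rank. We obtain three results.

First, for $0<s\le1$, one procedure achieves an error of order $(m/n^s)^{1/2}$ (Theorem \ref{th:upper}). It does not use the value of $s$. The cumulative baseline hazard only has to be continuous, and the covariates may be of any dimension. Right censoring is allowed if it is independent of the duration and the covariates given the treatment and the instrument.

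Second, the order $n^s$ is optimal (Theorem \ref{th:lower}). For a binary treatment, uniformly vanishing error is possible if and only if $m=o(n^s)$. The lower bound holds in a PH model where only the baseline hazard is unknown.

Third, the situation changes when $s>1$ (Theorem \ref{th:linear}). Without covariates or censoring, one can delete observations so that the $\lambda n$ that remain are asymptotically a randomized experiment, for every $\lambda$ below a constant $\kappa$. No procedure does better. For a binary treatment that is in fact exogenous, and an experiment with the same treatment shares, $\kappa$ is the squared correlation between treatment and instrument. Under confounding it can be arbitrarily smaller.

The procedure behind the first result has three steps.
\begin{enumerate}
\item We cut each treatment arm into about $\sqrt n$ cells, and match cells that contain nearly the same latent ranks.
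\item We turn the instrument values found in matched cells into random draws governed by the propensity score given the latent rank.
\item We use these draws to decide which observed durations to keep and which observed covariates to attach to them.
\end{enumerate}
The main idea is in Step 2. By Cramer's rule, the propensity score given the \emph{unobserved} rank is a ratio of determinants. Each determinant is the expected sign of a permutation formed by a few \emph{observed} instrument values. A Bernoulli factory can therefore simulate the required coins without estimating the score. The error that remains comes from the ranks, which are known to within $n^{-1/2}$.

We now turn to earlier work. The smallest worst-case error of a proxy generator is a deficiency in the sense of Le Cam (1964). Axelrod et al.\ (2022) study this quantity when input and output come from the same law. Awan and Cai (2020) show that sampling from a fitted parametric model fails in total variation, and propose a correction. Luedtke and Fukumizu (2025) and Dance et al.\ (2026) construct generators of counterfactual outcomes when all confounders are measured. Their target is the law of a single draw. The rule that an IV sample is worth $n$ times the squared compliance rate is known for particular tests (Heng et al., 2019). We are not aware of an earlier bound on the deficiency of an IVQR sample relative to a randomized experiment.

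Several of our tools are borrowed. Matching outcomes across arms under rank invariance is studied by Vuong and Xu (2017) and W\"uthrich (2019), and Feng (2024) obtains global identification by following a solution path. Bernoulli factories are due to Keane and O'Brien (1994). We use the one of Nacu and Peres (2005), together with the Bernoulli race of Dughmi et al.\ (2017). The third result uses a pilot sample and a Gaussian approximation as in Nussbaum (1996) and Brown et al.\ (2004), and the comparison of linear normal experiments of Hansen and Torgersen (1974).

Section \ref{sec:model} presents the model and Section \ref{sec:id} the identities on which the procedure rests. Section \ref{sec:proc} describes the procedure, and Section \ref{sec:theory} states the three results. The proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{The duration model}

The treatment $Z$ and the instrument $W$ take values in $\{1,\dots,L\}$, and the covariates $X$ take values in a standard Borel space. The potential durations are $T(1),\dots,T(L)$, and $T=T(Z)$. With a censoring time $C$, we observe $n$ independent copies of $(Y,\delta,Z,X,W)$, where $Y=T\wedge C$ and $\delta=I(T\le C)$.

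\begin{assumption}\label{as:rank}
There is a variable $U\sim\mathcal U[0,1]$ with $U\indep W$ such that $T(z)=\varphi_z(U)$ for all $z$, where $\varphi_z$ is the quantile function of a continuous distribution function $G_z$ with $G_z(0)=0$.
\end{assumption}

Thus $U=G_Z(T)$ is the rank of the subject in the population. Both $Z$ and $X$ may depend on it. We use the data up to a known time $\bar t$, and the experiment that we simulate ends at a time $t^*$. Throughout, $K>1$ is a known constant.

\begin{assumption}\label{as:cens}
One of the following holds, and it is known which.
\begin{itemize}
\item[(a)] We have $0<t^*<\bar t<\infty$ and $C\indep(U,X)\mid W,Z$. Every pair $(w,z)$ of positive probability satisfies $P(Y\ge\bar t,W=w,Z=z)\ge1/K$. For all $z$ and $l$,
\[1/K\le G_z(t^*)\le G_l(\bar t)-1/K.\]
\item[(b)] We have $C=t^*=\bar t=\infty$, and every pair $(w,z)$ has probability zero or at least $1/K$.
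\end{itemize}
\end{assumption}

The last inequality in (a) says that the ranks which fail before $t^*$ in one arm can be seen to fail in every arm. Let $q(w,z,x|u)$ be the density of $(W,Z,X)$ given $U=u$ with respect to some fixed measure, and set $\bar u=\max_zG_z(\bar t)$. Let $M(u)$ be the $L\times L$ matrix with entries
\[M_{wz}(u)=P(W=w,Z=z\mid U=u).\]

\begin{assumption}\label{as:reg}
For some $s\in(0,1]$ and all $u,v\in[0,\bar u]$:
\begin{itemize}
\item[(i)] $q(w,z,x|u)\le\exp(K|u-v|^s)\,q(w,z,x|v)$ for all $w,z,x$;
\item[(ii)] $\det M(u)\ge1/K$.
\end{itemize}
\end{assumption}

Part (i) imposes nothing on the dependence of $q$ on $x$, and it allows zeros. Part (ii) is relevance of the instrument, with its values labelled so that the determinant is positive. Under one-sided noncompliance $M(u)$ is triangular, and (ii) bounds its diagonal entries from below. We write $\mathcal P_s(K)$ for the set of laws that satisfy Assumptions \ref{as:rank}--\ref{as:reg}.

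In the rank invariant PH model of TBV,
\[\Lambda_0(T(z))\exp(\beta_z+\gamma^\top X)=Q,\]
where $\Lambda_0$ is the continuous cumulative baseline hazard and $Q$ is unit exponential and independent of $(W,X)$. If $W$ is randomized, so that $W\indep(Q,X)$, Assumption \ref{as:rank} holds with $U$ equal to the rank of $V=Q\exp(-\gamma^\top X)$. Suppose also that $\gamma^\top X$ is bounded and $\bar u<1$. The log-density of $V$ given $X$ is then uniformly Lipschitz, and $V$ is a Lipschitz function of $U$ on $[0,\bar u]$. Hence Assumption \ref{as:reg}(i) holds if each function $\log P(Z=z|Q=\cdot,W=w,X=x)$ is either identically $-\infty$ or $s$-H\"older on bounded sets, uniformly in $(w,z,x)$. The constant does not involve the dimension of $X$.

Assumption \ref{as:rank} also covers the proportional odds and accelerated failure time models. It excludes interactions that make the map from $T(z)$ to $T(l)$ depend on $X$. Our independence conditions on $W$ and $C$ are stronger than those of TBV, who let both depend on $X$.

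\subsection{Reformulation as a comparison of experiments}

Fix positive allocation probabilities $\rho_1,\dots,\rho_L$. In the randomized experiment, $Z^*\sim\rho$ is independent of $(U,X)$ and one records
\[\big(X,\;Z^*,\;T(Z^*)\wedge t^*\big).\]
Let $P^*$ be the law of this record. A \emph{generator} $\mathcal A$ is a possibly randomized map from the $n$ observations to $m$ records. Its error is
\[\err(\mathcal A,P)=\TV\big(\text{law of the output of $\mathcal A$ under $P$},\;(P^*)^{\otimes m}\big),\]
where $\TV(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$. The law of the output includes the randomness of the sample. Proxies are meant to be analysed in place of the sample, and are not independent of it.

\medskip\noindent\textbf{Notation.} Let $\pi_w=P(W=w)$ and $p_z(u)=P(Z=z|U=u)$. The vector $\nu_z(u)\in\R^L$ is the law of $W$ given $Z=z$ and $U=u$. The standard basis of $\R^L$ is $e_1,\dots,e_L$.

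\section{Identification}\label{sec:id}

Under Assumption \ref{as:cens}, the law of $(W,Z,X,T\wedge\bar t)$ is identified by the usual Kaplan--Meier argument. We need two further facts.

\subsection{Identification of the ranks}

For $\bu=(u_1,\dots,u_L)\in[0,\bar u]^L$, define
\[D(\bu)=\max_w\big|P(W=w,U<u_Z)-\pi_wP(U<u_Z)\big|,\qquad r(\bu)=\max_zu_z-\min_zu_z.\]
If $u_z=G_z(t_z)$ with $t_z\le\bar t$, the event $\{U<u_Z\}$ equals $\{T<t_Z\}$ almost surely. So $D$ is an identified function of $(t_1,\dots,t_L)$.

\begin{theorem}\label{th:id}
There are constants $r_0>0$ and $\Cst$, depending only on $(s,K,L)$, such that for every $P\in\mathcal P_s(K)$ we have $D(\bu)\le r(\bu)$, and $r(\bu)\le\Cst D(\bu)$ whenever $r(\bu)\le r_0$.
\end{theorem}

Along a continuous curve of durations that starts at the origin and has $D=0$, the spread $r$ cannot leave zero. This identifies the durations that share a rank, up to $\min_zG_z(\bar t)$. That rank equals $P(T<t_Z)$.

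\subsection{Identification of the propensity score}

Since $U\indep W$, we have $\pi=\sum_lp_l(u)\nu_l(u)$. Let $d(u)=\det(\nu_1(u),\dots,\nu_L(u))$, and let $d_z(u)$ be the same determinant with column $z$ replaced by $\pi$. Cramer's rule gives
\begin{equation}\label{eq:cramer}
p_z(u)=\frac{d_z(u)}{d(u)},\qquad d(u)=\sum_ld_l(u).
\end{equation}
Take independent $W_0\sim\pi$ and $W_l\sim\nu_l(u)$ for $l=1,\dots,L$, and set
\begin{equation}\label{eq:xi}
\xi_z=\det(e_{W_1},\dots,e_{W_{z-1}},e_{W_0},e_{W_{z+1}},\dots,e_{W_L}).
\end{equation}
This is the sign of a permutation if the $L$ labels are distinct, and zero otherwise. The determinant is linear in each column, so
\begin{equation}\label{eq:mean}
E[\xi_z]=d_z(u).
\end{equation}
The columns of $(e_{W_1},\dots,e_{W_L})$ sum to one, so each column of its adjugate sums to its determinant. Hence $\sum_l\xi_l=\det(e_{W_1},\dots,e_{W_L})\in\{-1,0,1\}$, and $d(u)\le1$. Since $d(u)=\det M(u)/\prod_lp_l(u)$, we obtain
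\begin{equation}\label{eq:low}
p_z(u)\ge1/K\quad\text{and}\quad d_z(u)\ge1/K\qquad\text{for }u\in[0,\bar u].
\end{equation}

\section{Generation of the proxies}\label{sec:proc}

\subsection{Na\"ive approach}

The ranks in arm $z$ have a density proportional to $p_z$. Keeping each subject of that arm with probability proportional to $1/p_z(U)$ would therefore give a sample from $G_z$. One could plug in a nonparametric estimate of $p_z$, but its error would be common to all proxies. For a Lipschitz function this error is typically of order $n^{-1/3}$, which suggests that only $o(n^{2/3})$ proxies would be reliable. We instead use fresh observations for every decision, through \eqref{eq:mean}.

\subsection{The procedure}

Split the sample into four parts whose sizes differ by at most one, and write $\tilde T=T\wedge\bar t$.

\subsubsection{Step 1: Matching the arms}

\noindent\textbf{Step 1.1: Removal of random censoring.} Use the first part to compute the Kaplan--Meier estimator $\hat H_{wz}(t)$ of $H_{wz}(t)=P(C\ge t|W=w,Z=z)$. In the other parts, $\tilde T$ is observed when $\delta=1$ or $Y\ge\bar t$. Keep each such record with probability
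\[\min\big\{1,\;1/(2K\hat H_{WZ}(\tilde T))\big\},\]
and discard all other records. This is a randomized form of inverse probability of censoring weighting. Call the three resulting samples $\mathcal S_1,\mathcal S_2,\mathcal S_3$. Under Assumption \ref{as:cens}(b), keep every record.

\medskip\noindent\textbf{Step 1.2: Cells and partners.} Let $\hat P$ be the empirical law of $\mathcal S_1$, and let $k=\lceil\sqrt n\rceil$. Set $t_{z0}=0$ and $t_{zk}=\bar t$. For $0<j<k$, let $t_{zj}$ be the empirical $j/k$ quantile of $\tilde T$ among the records of $\mathcal S_1$ with $Z=z$ and $\tilde T<\bar t$. The \emph{cell} $(z,j)$ is the event $\{Z=z,\ t_{z,j-1}\le\tilde T<t_{zj}\}$.

For $\bj=(j_1,\dots,j_L)\in\{0,\dots,k\}^L$, define $B(\bj)=\{\tilde T<t_{Z,j_Z}\}$ and
\[\hat D(\bj)=\max_w\big|\hat P(W=w,B(\bj))-\hat P(W=w)\hat P(B(\bj))\big|.\]
A \emph{path} starts at $\bj=0$, raises one coordinate by one at each step, and stops when a coordinate first reaches $k$. Choose a path that minimizes the largest value of $\hat D$ along it. Then extend it in any way, by steps of the same kind, to $(k,\dots,k)$.

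To the cell $(z,j)$ attach the first point $\bj$ of the path with $j_z=j$. The \emph{partners} of this cell are the $L$ cells $(l,\max(j_l,1))$, $l=1,\dots,L$. Under Assumption \ref{as:cens}(a), let $B_z=B(\bj)$, where $\bj$ is attached to the cell of arm $z$ that contains $t^*$.

\subsubsection{Step 2: Simulation of the propensity score}

Sort the records of $\mathcal S_2$ into their cells, keeping their original order within each cell. The sample $\mathcal S_3$ is read in its original order. No record is read twice.

Fix a cell in arm $z$. To obtain one copy of the vector $\xi$ in \eqref{eq:xi}, take $W_l$ from the next record of $\mathcal S_2$ in the partner cell of arm $l$, and $W_0$ from the next record of $\mathcal S_3$. Lemma \ref{lem:race} provides an algorithm, called a \emph{race}, which reads independent copies of a vector in $[-1,1]^J$ and returns an index with probability exactly proportional to the mean of that coordinate. It needs a positive lower bound on the means, for which we use $1/(16K^2)$. We use two races.
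\begin{itemize}
\item The \emph{arm race} is run on $(\xi_1,\dots,\xi_L)$. It returns $l$ with probability $\tilde p_l=E\xi_l/\sum_iE\xi_i$.
\item The \emph{acceptance race} is run on $\frac12(\zeta,\xi_z-\zeta)$, where $\zeta=\sum_l\xi_l/(4K)$. It accepts if it returns the first index, which has probability $1/(4K\tilde p_z)$.
\end{itemize}

\subsubsection{Step 3: Assembly of the proxies}

Each of the $m$ proxies is produced as follows.
\begin{enumerate}
\item Draw $z$ from $\rho$. Under Assumption \ref{as:cens}(a), declare the proxy a survivor with probability $1-\hat P(B_z)$. For a survivor, read $\mathcal S_3$ until a record outside $B_z$ appears, and output $(X,z,t^*)$ with the covariates of that record.
\item Otherwise, read $\mathcal S_3$ until a record with $Z=z$ and $\tilde T<t^*$ appears. Run the acceptance race for the cell of this candidate. Repeat until a candidate is accepted, and call its duration $T'$.
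\item Run the arm race for the cell of the accepted candidate, with result $l$. Take the covariates $X'$ of the next record of $\mathcal S_2$ in the partner cell of arm $l$. Output $(X',z,T')$.
\end{enumerate}
If a quantity is undefined or a supply of records runs out, the procedure stops and returns an arbitrary output. Otherwise, each uncensored proxy carries the observed duration of a subject who received its treatment.

\subsection{Computation}

The path in Step 1.2 solves a bottleneck shortest path problem on $(k+1)^L$ points. Dynamic programming finds a global optimum, in $O(n^{L/2})$ operations after sorting when $L\ge2$ is fixed. The procedure uses $K$ but not $s$, and it uses the durations only through comparisons. We have not tried to optimize its constants, and we make no claim about its behaviour at moderate sample sizes.

\section{Theory}\label{sec:theory}

\subsection{Validity of the proxies}

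\begin{theorem}\label{th:upper}
Let $0<s\le1$. There is a constant $\Cst$, depending only on $(s,K,L)$, such that the generator $\mathcal A$ of Section \ref{sec:proc} satisfies, for all $n$ and $m$,
\[\sup_{P\in\mathcal P_s(K)}\err(\mathcal A,P)\le\Cst\sqrt{\frac m{n^s}}.\]
\end{theorem}

A confidence set with coverage $1-\alpha$ in a randomized experiment of size $m$ thus has coverage at least $1-\alpha-\Cst(m/n^s)^{1/2}$ on the proxies. If $m\to\infty$ and $m=o(n^s)$, every limit in distribution that holds in the experiment also holds for the proxies. This applies to the partial likelihood estimator with its usual standard errors, and equally to estimators of the baseline hazard and to tests of the PH assumption.

\subsection{Optimality}

Let $\mathcal C_s(K)$ be the set of laws in $\mathcal P_s(K)$ with $L=2$, no covariates and $C=\infty$ that follow the PH model with hazard ratio $2$.

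\begin{theorem}\label{th:lower}
Let $L=2$ and $0<s\le1$, and let $K$ exceed a sufficiently large absolute constant. The following hold under either case of Assumption \ref{as:cens}, even for generators that are given the function $M(\cdot)$.
\begin{itemize}
\item[(i)] There is $\cst>0$, depending only on $(s,\rho)$, such that for all large $n$, all $1\le m\le n^s$ and every generator $\mathcal A$,
\[\sup_{P\in\mathcal C_s(K)}\err(\mathcal A,P)\ge\cst\,\sqrt{\frac m{n^s}}\,\Big(\log\frac{en^s}m\Big)^{-s/2}.\]
\item[(ii)] If $n\to\infty$ and $m/n^s\to\infty$, then $\inf_{\mathcal A}\sup_{P\in\mathcal C_s(K)}\err(\mathcal A,P)\to1$.
\end{itemize}
\end{theorem}

The optimal error is nondecreasing in $m$. So, in this setting, the two theorems show that it tends to zero if and only if $m=o(n^s)$. The logarithmic gap between the bounds does not affect this conclusion.

The obstacle is that the rank of a given duration is known only to within $n^{-1/2}$, and $p_z$ can change by $n^{-s/2}$ over that distance. Estimation does not face this obstacle. Under Assumption \ref{as:cens}(a), Lemmas \ref{lem:pilot} and \ref{lem:match} give $\hat P(B_z)=G_z(t^*)+O_p(n^{-1/2})$ for every $s>0$. Without covariates, the hazard ratios $\log(1-G_z(t^*))/\log(1-G_l(t^*))$ can therefore be estimated at the parametric rate however few proxies are available.

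\subsection{Smooth selection}

We now consider the model without covariates and under Assumption \ref{as:cens}(b). For $1<s\le2$, let $\mathcal Q_s(K)$ be the set of such laws in $\mathcal P_1(K)$ for which every $M_{wz}$ has H\"older norm $\|M_{wz}\|_{C^s[0,1]}\le K$. The functions $G_z$ are still only assumed continuous. Define
\begin{equation}\label{eq:kappa}
\kappa(P)=\inf_h\;\frac{\sum_w\pi_w^{-1}\int_0^1\{(Mh)_w'(u)\}^2\,du}{\sum_z\rho_z\int_0^1h_z'(u)^2\,du}.
\end{equation}
The infimum is over nonzero absolutely continuous $h:[0,1]\to\R^L$ with $h(0)=h(1)=0$ and $h'\in L^2$. Since $M^{-1}$ is Lipschitz, $\kappa$ is bounded away from zero on $\mathcal Q_s(K)$. A \emph{deletion rule} is a generator that returns the pairs $(Z_i,T_i)$ of $m$ distinct subjects.

\begin{theorem}\label{th:linear}
Let $1<s\le2$, $\lambda>0$ and $m=\lfloor\lambda n\rfloor$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are deletion rules $\mathcal A_n$ such that $\err(\mathcal A_n,P)\to0$ uniformly over the laws $P\in\mathcal Q_s(K)$ with $\kappa(P)\ge\lambda+\varepsilon$.
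\item[(ii)] If $P\in\mathcal Q_s(K)$ and $\kappa(P)<\lambda$, there are laws $P_n\in\mathcal Q_s(2K)$, whose observable laws are within Hellinger distance $O(n^{-1/2})$ of that of $P$, such that all generators $\mathcal A_n$ satisfy
\[\liminf_{n\to\infty}\max\{\err(\mathcal A_n,P),\err(\mathcal A_n,P_n)\}>0.\]
\end{itemize}
\end{theorem}

If $M$ is constant, there is no confounding. If moreover $\rho$ is the law of $Z$, then \eqref{eq:kappa} is the smallest squared singular value of the matrix $(M_{wz}/\sqrt{\pi_w\rho_z})$. For $L=2$ this is the squared correlation between $Z$ and $W$.

The compliance rate does not determine $\kappa$ under confounding. Take $\pi=\rho=(1/2,1/2)$, and let $P(Z=1|U=u,W)=1/2+b(u)\pm a/2$, with the sign given by $W$. The compliance rate is $a$ at every rank. For any smooth nonzero $f$ that vanishes at $0$ and $1$, the choice $h=(f-2bf,-f-2bf)$ gives
\[\kappa\le a^2\,\frac{\int f'^2}{\int f'^2+4\int\{(bf)'\}^2}.\]
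This bound tends to zero when $b$ oscillates faster and faster with a fixed amplitude.

\appendix
\section*{Appendix}

Section \ref{app:tools} collects the tools taken from the literature. Sections \ref{app:id} to \ref{app:linear} prove the four theorems in order.

\section{Technicalities and notation}\label{app:tools}

The positive constants $\Cst$ and $\cst$, and those implied by $O(\cdot)$, may change from line to line. In Sections \ref{app:id} and \ref{app:upper} they depend only on $(s,K,L)$. Later they may also depend on $\rho$, $\lambda$ and $\varepsilon$. Subadditivity of the squared Hellinger distance gives
\begin{equation}\label{eq:prod}
\TV\Big(\bigotimes_{i=1}^N\mu_i,\bigotimes_{i=1}^N\mu_i'\Big)\le\sqrt N\,\eta\qquad\text{if }\Big|\frac{d\mu_i}{d\mu_i'}-1\Big|\le\eta\text{ for all }i.
\end{equation}

Nacu and Peres (2005) prove the following. For each $\epsilon>0$, there is an algorithm that reads independent Bernoulli$(p)$ variables, with unknown $p\le1/2-\epsilon$, and returns an exact Bernoulli$(2p)$ variable. The number of inputs has an exponential tail, with constants that depend only on $\epsilon$.

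\begin{lemma}\label{lem:race}
Let $\epsilon>0$ and $J\ge2$. There is a randomized algorithm that reads independent copies of a vector in $[-1,1]^J$, with unknown means $\mu_1,\dots,\mu_J\ge\epsilon$, and returns $i$ with probability $\mu_i/\sum_j\mu_j$. The second moment of the number of copies read is bounded in terms of $(\epsilon,J)$.
\end{lemma}
\pf From coordinate $i$ of a copy, with value $x$, draw a Bernoulli variable with parameter $(1-x)/2$. Its unconditional parameter is $(1-\mu_i)/2\le1/2-\epsilon/2$. Doubling and taking the complement gives a Bernoulli$(\mu_i)$ variable.

In each round, choose $i$ uniformly, draw this variable, and return $i$ if it equals one. The result has the required law. Round $r$ is reached with probability at most $(1-\epsilon)^{r-1}$, and its cost has a bounded conditional second moment. Minkowski's inequality bounds the second moment of the total cost.\eop

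The next lemma follows from Theorem 4 of Brown et al.\ (2004). Let $\tau(x)=2\operatorname{sign}(x)\sqrt{|x|}$.

\begin{lemma}\label{lem:root}
Let $N\sim\mathrm{Poisson}(\mu)$ with $\mu\ge1$, and let $V\sim\mathcal U(-1/2,1/2)$ be independent of $N$. The squared Hellinger distance between the law of $\tau(N+V)$ and $\mathcal N(2\sqrt\mu,1)$ is at most an absolute constant times $1/\mu$.
\end{lemma}

The count $N$ is recovered from $\tau(N+V)$ by applying $\tau^{-1}$ and rounding.

\section{Proof of Theorem \ref{th:id}}\label{app:id}

Write $r=r(\bu)$ and $v=P(U<u_Z)$. Then $\min_zu_z\le v\le\max_zu_z$. Since $\pi_wv=P(W=w,U<v)$,
\[P(W=w,U<u_Z)-\pi_wv=\sum_z\int_v^{u_z}M_{wz}(u)\,du.\]
All the integrals run within one interval of length $r$, and $\sum_zM_{wz}\le1$. Hence $D(\bu)\le r$.

By Assumption \ref{as:reg}(i), $M$ is $s$-H\"older, so the right side equals $\sum_zM_{wz}(v)(u_z-v)+O(r^{1+s})$. By Assumption \ref{as:reg}(ii), $\|M(v)^{-1}\|\le\Cst$. Therefore
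\[r\le2\max_z|u_z-v|\le\Cst D(\bu)+\Cst r^{1+s}.\]
Choose $r_0$ such that $\Cst r_0^s\le1/2$.\eop

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

We may assume that $n$ is large and $m\le n$, since otherwise the bound holds by increasing the constant. Let $u_{zj}=G_z(t_{zj})$. The ranks of cell $(z,j)$ fill the interval between $u_{z,j-1}$ and $u_{zj}$. Call the cell \emph{active} if $t_{z,j-1}\le t^*$. Step 3 runs races only for active cells.

Let $\Delta_1=\max_{w,z}\sup_{t\le\bar t}|\hat H_{wz}(t)-H_{wz}(t)|$, where the maximum is over pairs of positive probability. Under Assumption \ref{as:cens}(b), set $\Delta_1=0$. Define
\[\Delta=\frac1k+\Delta_1+\max_{w,z}\sup_{t\le\infty}\big|(\hat P-P)(W=w,Z=z,\tilde T<t)\big|.\]
The \emph{pilot} consists of the first part of the sample and $\mathcal S_1$.

\subsection{Lemmas}

\begin{lemma}\label{lem:pilot}
We have $E\Delta\le\Cst n^{-1/2}$. For any fixed $\Delta_0\in(0,1/(2K)]$, there is an event $\mathcal G$, determined by the pilot and of probability $1-O(n^{-1/2})$, on which:
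\begin{itemize}
\item[(i)] $\Delta\le\Delta_0$, and $\cst/k\le u_{zj}-u_{z,j-1}\le\Cst/k$ for every cell;
\item[(ii)] given the pilot, each record of the last two parts is kept independently with probability at least $1/(3K)$, and the law $\tilde P$ of a kept record satisfies $d\tilde P/dP=1+O(\Delta)$.
\end{itemize}
The constants in (i) and (ii) do not depend on $\Delta_0$.
\end{lemma}
\pf Consider case (a). Within a stratum $(w,z)$, the variables $C$ and $T$ are independent, and they have no ties because $T$ is continuous. Let $R(t)$ be the number at risk in that stratum in the first part, and let $\Lambda_C$ be the cumulative hazard of $C$.

We use the martingale representation of the Kaplan--Meier estimator (Gill, 1980, Chapter 3). Its relative error, stopped when the risk set becomes empty, is a martingale. On $[0,\bar t)$, where $H_{wz}\ge1/K$, the predictable variation is at most $K^2\int I(R>0)R^{-1}d\Lambda_C$. Here $\Lambda_C(\bar t-)\le K$, and $R(t)$ is binomial with success probability at least $1/K$. Thus $E[I(R>0)/R]\le\Cst/n$ and $P(R(\bar t)=0)\le e^{-\cst n}$. Doob's inequality gives $E\Delta_1^2\le\Cst/n$.

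Suppose that $\Delta_1\le1/(2K)$. Given $(W,Z,X,U)$, a record is kept with probability
\[\frac{H_{WZ}(\tilde T)}{2K\hat H_{WZ}(\tilde T)}=\frac{1+O(\Delta_1)}{2K},\]
and this lies in $[1/(3K),1/K]$. This proves (ii), which is trivial in case (b).

In both cases, outside an event of probability $e^{-\cst n}$, the sample $\mathcal S_1$ has at least $\cst n$ records with $\tilde T<\bar t$ in each arm. The Dvoretzky--Kiefer--Wolfowitz inequality for $\hat P-\tilde P$ then gives $E\Delta\le\Cst n^{-1/2}$. Markov's inequality bounds $P(\Delta>\Delta_0)$.

By \eqref{eq:low}, the ranks of these records of arm $z$ have a density between two positive constants on $[0,G_z(\bar t)]$. Consecutive cut points are at least $\cst\sqrt n$ order statistics apart. Chernoff's bound for uniform spacings and a union bound give the bounds on cell lengths, except with probability $\Cst ke^{-\cst\sqrt n}$.\eop

From now on $\Delta_0$ is a sufficiently small constant.

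\begin{lemma}\label{lem:match}
On $\mathcal G$, the ranks in an active cell and in all its partners lie in an interval of length $\Cst\Delta$. In case (a), $B_z=\{U<v_Z\}$ almost surely, for numbers $v_l=G_z(t^*)+O(\Delta)$, and $\hat P(B_z)=G_z(t^*)+O(\Delta)$.
\end{lemma}
\pf Identify $\bj$ with $\bu=(u_{l,j_l})_l$. Then $|\hat D(\bj)-D(\bu)|\le\Cst\Delta$. The path that always raises a coordinate of smallest rank has $r\le\Cst/k$ throughout. By Theorem \ref{th:id}, it has $\hat D\le\Cst\Delta$. So the chosen path has $D\le\Cst\Delta$ before its extension.

On that path, $r$ starts at zero and changes by at most $\Cst/k$ per step. By Theorem \ref{th:id}, it never lies in $(\Cst\Delta,r_0]$. For small $\Delta_0$ it cannot jump over this interval, so $r\le\Cst\Delta$ before the extension.

When the path stops, all its ranks are at least $\min_lG_l(\bar t)-\Cst\Delta$. In case (a), an active cell has $u_{zj}\le G_z(t^*)+\Cst/k$, so its attached point has already been visited. In case (b), all ranks exceed $1-\Cst\Delta$ at that time, so $r\le\Cst\Delta$ also on the extension. The claims follow from the bound on cell lengths and the definition of $\Delta$.\eop

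Given the pilot, define the \emph{ideal procedure} by giving Step 3 unlimited independent supplies: an i.i.d.\ sequence from $\tilde P$ in place of $\mathcal S_3$, and for each cell an i.i.d.\ sequence from $\tilde P$ conditioned on that cell. No record is read twice, so the ideal proxies are i.i.d.\ given the pilot. So are the vectors that count the records used by each proxy.

\begin{lemma}\label{lem:one}
On $\mathcal G$, an ideal proxy has density $1+O(\Delta^s)$ with respect to $P^*$. Let $N$ be the total number of records that it uses, and $N_a$ the number taken from the supply of cell $a$. Then $E[N^2]\le\Cst$ and $E[N_a]\le\Cst\Delta$, given the pilot.
\end{lemma}
\pf Fix an active cell of arm $z$ and a rank $u$ in it. By Lemmas \ref{lem:pilot} and \ref{lem:match} and Assumption \ref{as:reg}(i), the pair $(W,X)$ of a record from the partner in arm $l$ has density
\begin{equation}\label{eq:partner}
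\frac{q(w,l,x|u)}{p_l(u)}\,\{1+O(\Delta^s)\}.
\end{equation}
The law of $W_0$ is $\pi+O(\Delta)$. Multilinearity, as in \eqref{eq:mean}, gives $E\xi_l=d_l(u)+O(\Delta^s)$, which is at least $1/(2K)$ by \eqref{eq:low}. Also $\sum_lE\xi_l\le1$. So all the means in both races are at least $1/(16K^2)$, and Lemma \ref{lem:race} applies. By \eqref{eq:cramer},
\begin{equation}\label{eq:ptilde}
\tilde p_l=p_l(u)\{1+O(\Delta^s)\}.
\end{equation}

The rank of a candidate has a density proportional to $p_z(u)\{1+O(\Delta)\}$ on $[0,G_z(t^*)]$. It is accepted with probability $1/(4K\tilde p_z)$. By \eqref{eq:ptilde}, the accepted rank has density $\{1+O(\Delta^s)\}/G_z(t^*)$, and its duration is exactly $\varphi_z(u)$. Given this rank, \eqref{eq:partner} and \eqref{eq:ptilde} show that $X'$ has density
\[\sum_{l,w}q(w,l,x|u)\,\{1+O(\Delta^s)\}=q(x|u)\{1+O(\Delta^s)\},\]
where $q(x|u)$ is the density of $X$ given $U=u$. This proves the first claim in case (b).

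In case (a), write $u^*=G_z(t^*)\in[1/K,1-1/K]$. By Lemma \ref{lem:match}, the probabilities of failing and of surviving are correct up to factors $1+O(\Delta)$. The subdensity of $X$ on the complement of $B_z$ differs from $\int_{u^*}^1q(x|u)du$ by at most
\[\int_{|u-u^*|\le\Cst\Delta}q(x|u)\,du\le\Cst\Delta\int_{u^*}^{u^*+1/K}q(x|u)\,du.\]
Here we used Assumption \ref{as:reg}(i) and $u^*+1/K\le\bar u$. So the covariates of a survivor have the correct density up to a factor $1+O(\Delta)$. This proves the first claim.

Each search through the sequence that replaces $\mathcal S_3$ has a geometric length, with success probability at least $\cst$. Each candidate is accepted with probability at least $1/(4K)$. The cost of each race has a bounded conditional second moment. Minkowski's inequality gives $E[N^2]\le\Cst$.

Finally, a candidate can lead to a draw from cell $a$ only if $a$ is one of its partners. Its rank is then within $\Cst\Delta$ of that cell. Given the past, this has probability at most $\Cst\Delta$. The expected number of candidates is bounded, and so is the expected number of draws caused by any given candidate. Hence $E[N_a]\le\Cst\Delta$.\eop

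\subsection{Proof of the theorem}

Fix a pilot in $\mathcal G$. By \eqref{eq:prod} and Lemma \ref{lem:one}, the $m$ ideal proxies are within $\Cst\sqrt m\Delta^s$ of $(P^*)^{\otimes m}$.

Given their sizes, the actual supplies are independent i.i.d.\ samples with the same laws as the ideal ones. Extend each by independent fictitious records. This couples the two procedures so that they agree unless a supply runs out.

By Chernoff's bound, except with probability $\Cst ke^{-\cst\sqrt n}$, the sample $\mathcal S_3$ has at least $\cst n$ records and every cell has at least $\cst_1\sqrt n$ records of $\mathcal S_2$, for a constant $\cst_1>0$. By Markov's inequality, the demand on $\mathcal S_3$ exceeds $\cst n$ with probability at most $\Cst m/n$.

Suppose that $m\Delta\le\cst_2\sqrt n$ for a small constant $\cst_2$. Then the mean demand on each cell is at most $\cst_1\sqrt n/2$. By Chebyshev's inequality, the demand on some cell exceeds $\cst_1\sqrt n$ with probability at most
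\[\sum_a\frac{4mE[N_a^2]}{\cst_1^2n}\le\frac{4mE[N^2]}{\cst_1^2n}\le\Cst\frac mn.\]
Moreover, $P(m\Delta>\cst_2\sqrt n)\le\Cst m/n$ by Lemma \ref{lem:pilot} and Markov's inequality.

Average over the pilot, using the convexity of total variation and $E\Delta^s\le(E\Delta)^s$. This gives
\[\err(\mathcal A,P)\le\Cst\Big(\sqrt m\,n^{-s/2}+\frac mn+n^{-1/2}\Big)\le\Cst\sqrt{\frac m{n^s}}.\]\eop

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

We build a baseline hazard that oscillates on an interval where the observed densities are flat, and then translate the oscillation. The durations will lie in $[0,1]$. In case (a), we take $t^*=0.5$ and $\bar t=0.9$, which a known increasing change of time allows.

\subsection{The family of laws}

Let $\ell>0$ be such that $0.005/\ell$ is an integer. Define a density on $[0,1]$ by
\[g_1(t)=1+\frac{\ell^s}{100}\sin\Big(\frac{\pi(t-0.44)}\ell\Big)\,I(0.44\le t\le0.46),\]
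where in this section $\pi$ without a subscript is the usual number. Let $G_1$ be its distribution function. Let $G_2=1-(1-G_1)^2$, with density $g_2$. The interval $\mathcal I=[0.4,0.5]$ has disjoint images $G_1(\mathcal I)=[0.4,0.5]$ and $G_2(\mathcal I)=[0.64,0.75]$. On $\mathcal I$, both densities lie in $[0.99,1.22]$.

Let $W$ be uniform on $\{1,2\}$ and independent of $U$. Put $a_{wz}=2/3$ if $w=z$, and $a_{wz}=1/3$ otherwise. Set
\begin{equation}\label{eq:hide}
P(Z=z\mid U=G_z(t),W=w)=\frac{a_{wz}}{g_z(t)},\qquad t\in\mathcal I,\quad z=1,2.
\end{equation}
This defines the selection probabilities on the two images. Interpolate linearly between the images, and extend by constants elsewhere. All the selection probabilities lie in $[1/4,3/4]$, and $\det M\ge1/16$. Their $s$-H\"older constants are bounded independently of $\ell$ and $s$.

Fix a smooth function $b$, supported in the interior of $\mathcal I$, with $b=1$ on $[0.42,0.48]$ and $|b'|\le100$. For $0\le\theta\le0.005$, let $P_\theta$ have this same $M(\cdot)$, and the distribution functions $G_z(t-\theta b(t))$. A common change of time preserves the hazard ratio, so $P_\theta\in\mathcal C_s(K)$ for $K$ above an absolute constant.

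By \eqref{eq:hide}, the density of $(W,Z,T)$ on $\mathcal I$ is $\frac12a_{wz}(1-\theta b'(t))$. Outside $\mathcal I$ it does not depend on $\theta$. So the observable laws satisfy
\begin{equation}\label{eq:lin}
\frac{dP_\theta}{dP_0}=1-\theta b'(T).
\end{equation}
In the experiment, arm $1$ has density $g_1(t-\theta)$ on $\mathcal I_0=[0.445,0.455]$.

\subsection{Proof of part (i)}

For a record in arm $1$ with duration $t\in\mathcal I_0$, let $\chi=\operatorname{sign}\sin(\pi(t-0.44)/\ell)$. For other records, let $\chi=0$. Under $P^*_{i\ell}$ with $i$ an integer, $\chi\ne0$ has probability $\rho_1/100$. Given that event, $\chi=1$ has probability $1/2+(-1)^i\ell^s/(100\pi)$. The law of $\chi$ thus depends only on the parity of $i$.

Binomial laws with $N$ trials and parameters $1/2\pm\eta$ are at distance at least $\cst\min(1,\sqrt N\eta)$. Among $m$ records, at least $\cst m$ have $\chi\neq0$ with probability at least $\cst$. So there is an event $F$, depending only on the $m$ values of $\chi$, whose probabilities for even and odd $i$ differ by
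\[\omega\ge\cst\min(1,\sqrt m\,\ell^s).\]

Let $\psi(\theta)$ be the probability under $P_\theta$ that the output of $\mathcal A$ lies in $F$. By \eqref{eq:lin}, $dP_{\theta+x}/dP_\theta=1+xS$, where $S=-b'(T)/(1-\theta b'(T))$ has mean zero and $|S|\le200$. Hence
\[\psi^{(j)}(\theta)=j!\,E_\theta\Big[I(\text{output}\in F)\sum_{i_1<\dots<i_j}S_{i_1}\cdots S_{i_j}\Big].\]
The products in the sum are orthogonal. By the Cauchy--Schwarz inequality,
\[|\psi^{(j)}(\theta)|\le j!\binom nj^{1/2}200^j\le(200\sqrt{jn})^j.\]
This is the computation behind the Bhattacharyya bounds. If $j\ell\le0.005$, it gives
\[\Big|\sum_{i=0}^j(-1)^i\binom ji\psi(i\ell)\Big|\le(200\,\ell\sqrt{jn})^j.\]
The same alternating sum of the probabilities of $F$ in the experiment has absolute value $2^{j-1}\omega$. Therefore
\begin{equation}\label{eq:diff}
\max_{0\le i\le j}\err(\mathcal A,P_{i\ell})\ge\frac\omega2-(100\,\ell\sqrt{jn})^j.
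\end{equation}

Write $\alpha=\sqrt{m/n^s}\le1$, and take $j=\lceil j_0\log(e/\alpha)\rceil$ for a constant $j_0\ge1$. Let $\ell$ be the largest admissible value not exceeding $(100e\sqrt{jn})^{-1}$. For large $n$, it is at least half of this number. Also $j\ell\le0.005$, because $j=O(\log n)$. The right side of \eqref{eq:diff} is at least $\cst\alpha j^{-s/2}-e^{-j}$, where $\cst$ does not depend on $j_0$. Since $e^{-j/2}\le(\alpha/e)^{j_0/2}$, the second term is at most half of the first when $j_0$ is large enough. This proves (i).\eop

\subsection{Proof of part (ii)}

Choose $\ell$ such that $\sqrt n\,\ell\to0$ and $m\ell^{2s}\to\infty$. Fix an integer $J$, and let $\theta_i=i\ell/J$ for $i=1,\dots,J$. By \eqref{eq:prod} and \eqref{eq:lin}, the laws of the output under the $P_{\theta_i}$ are within $o(1)$ of each other, uniformly in $\mathcal A$.

On $\mathcal I_0$, the densities $g_1(t-\theta_i)$ are sinusoids with distinct phases. So the laws $P^*_{\theta_i}$ are at pairwise squared Hellinger distance at least $\cst\ell^{2s}/J^2$, and their $m$-fold products are asymptotically mutually singular. There are then disjoint events $F_i$ with $(P^*_{\theta_i})^{\otimes m}(F_i)\to1$. For some $i$, the output lies in $F_i$ with $P_{\theta_i}$-probability at most $1/J+o(1)$. The worst-case error is thus at least $1-1/J-o(1)$, and $J$ is arbitrary.\eop

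\section{Proof of Theorem \ref{th:linear}}\label{app:linear}

Let $\sigma=(s-1)/(4s+4)\le1/12$, and redefine $k=\lceil n^{1/2-\sigma}\rceil$. The symbols $\lesssim$ and $\tilde O$ hide constants and powers of $\log n$. Write $\nabla x_j=x_j-x_{j-1}$. All bounds are uniform over the laws in part (i). If some step of the rule cannot be carried out, it returns the first $m$ subjects.

\subsection{Lemmas}

Let $\hat P$ be the empirical law of the first $n_0=\lceil n/\log n\rceil$ records, and let $\hat\pi_w=\hat P(W=w)$. By Bernstein's inequality and a union bound over a grid, with probability tending to one,
\begin{equation}\label{eq:osc}
|(\hat P-P)(W=w,Z=z,U\in\mathcal J)|\lesssim\sqrt{|\mathcal J|/n}+1/n
\end{equation}
for all $w,z$ and all intervals $\mathcal J$. We condition on a pilot with this property.

Choose cut points $0=t_{z0}\le t_{z1}\le\dots\le t_{zk}=\infty$ that minimize
\[\max_{j,w}\big|\hat P(W=w,T\le t_{Zj})-\hat\pi_w\,j/k\big|.\]
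Cell $(z,j)$ is now $\{Z=z,\ t_{z,j-1}<T\le t_{zj}\}$. Write $u_{zj}=G_z(t_{zj})=j/k+h_{zj}$ and $h_j=(h_{zj})_z$, so that $h_0=h_k=0$. For each $(w,z)$, let $\hat M_{wz}$ minimize
\[\max_j\Big|\int_0^{j/k}\hat M_{wz}(u)\,du-\hat P(W=w,Z=z,T\le t_{zj})\Big|\]
over the ball of radius $K$ in $C^s[0,1]$.

\begin{lemma}\label{lem:fine}
We have $|h_j|\lesssim n^{-1/2}$ and $k|\nabla h_j|\lesssim\sqrt{k/n}$ for all $j$. Moreover,
\[\|\hat M-M\|_\infty\lesssim n^{-1/4-\sigma},\qquad\|\hat M'-M'\|_\infty\lesssim n^{-2\sigma}.\]
\end{lemma}
\pf Let $y_w(u)=\hat P(W=w,U\le u)-\hat\pi_wu$. By \eqref{eq:osc}, $|y|\lesssim n^{-1/2}$ and $|\nabla y(j/k)|\lesssim(nk)^{-1/2}$. For any choice of cut points, the vector of residuals at $j$ equals
\begin{equation}\label{eq:res}
y(j/k)+M(j/k)h_j+O(|h_j|^2)+\tilde O\big(\sqrt{|h_j|/n}+1/n\big).
\end{equation}
The choice $h_j=-M(j/k)^{-1}y(j/k)$ gives increasing cut points, since $|h_j|=o(1/k)$. Its residuals are $\tilde O(n^{-3/4})$. The same bound therefore holds for the minimizer.

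For the minimizer, summing the residuals over $w$ gives $P(U\le u_{Zj})=j/k+\tilde O(n^{-1/2})$. Since $p_z\ge1/K$, it follows that $0\le\nabla u_{zj}\le\Cst/k$. So $h_j$ starts at zero and moves by steps of size $O(1/k)$. By \eqref{eq:res}, $|h_j|\le\Cst|h_j|^2+\tilde O(n^{-1/2})$. Induction on $j$ gives $|h_j|\lesssim n^{-1/2}$. Then \eqref{eq:res} gives
\[h_j=-M(j/k)^{-1}y(j/k)+\tilde O(n^{-3/4}),\]
and so $|\nabla h_j|\lesssim(nk)^{-1/2}$.

Comparison with the candidate $M_{wz}$ shows that $f(u)=\int_0^u(\hat M_{wz}-M_{wz})$ is $\tilde O(n^{-1/2})$ on the grid. Its second derivative is bounded and $k^{-2}\le n^{-1/2}$, so $\|f\|_\infty\lesssim n^{-1/2}$. Since $f$ is bounded in $C^{s+1}$, the interpolation inequality gives $\|f^{(i)}\|_\infty\le\Cst\|f\|_\infty^{1-i/(s+1)}$ for $i=1,2$. These are the last two bounds.\eop

On arrays $x=(x_0,\dots,x_k)$ with $x_j\in\R^L$ and $x_0=x_k=0$, define linear maps by
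\[(Ax)_{wj}=\sqrt{k/\hat\pi_w}\;\nabla\big(\hat M(j/k)x_j\big)_w,\qquad(Bx)_{zj}=\sqrt{k\rho_z}\;\nabla x_{zj}.\]
Both are known from the pilot.

\begin{lemma}\label{lem:norm}
We have $\|Ax\|\ge(\sqrt\kappa-o(1))\|Bx\|$ in Euclidean norm, uniformly in $x$. Also, $\kappa\rho_z\le p_z(u)$ for all $z$ and $u$.
\end{lemma}
\pf Let $\bar x$ be the piecewise linear function with $\bar x(j/k)=x_j$. Then $\|Bx\|^2=\sum_z\rho_z\int\bar x_z'^2$. On the $j$th interval of the grid,
\[k\nabla(\hat M(j/k)x_j)=\hat M(j/k)\bar x'+\{k\nabla\hat M(j/k)\}x_{j-1}=(M\bar x)'+o(1)\,(|\bar x'|+\|\bar x\|_\infty),\]
by Lemma \ref{lem:fine} and the H\"older continuity of $M'$. Since $\|\bar x\|_\infty\le\|\bar x'\|_2$, the first claim follows from \eqref{eq:kappa}.

For the second claim, insert $f((\cdot-u)/\eta)e_z$ in \eqref{eq:kappa}, where $f$ is smooth with compact support and $0<u<1$. Letting $\eta\to0$ gives $\kappa\rho_z\le\sum_wM_{wz}(u)^2/\pi_w\le p_z(u)$.\eop

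\subsection{Proof of part (i)}

Let $n_1=n-2n_0$ and $m_1=m+m^{2/3}$. From the records outside the pilot, take a Poisson$(n_1)$ number. Enough records are available with probability tending to one, so we may treat those taken as a Poisson process.

\medskip\noindent\textbf{Step 1: Ranks within cells.} Consider a record with $W=w$ in cell $(z,j)$. Let $\hat v$ be the fraction of the pilot records of this cell that have a smaller duration. By \eqref{eq:osc} and Lemma \ref{lem:fine},
\[\hat v=k(U-u_{z,j-1})+\tilde O(\sqrt{k/n}+1/k).\]
Put $\hat b=\hat M'_{wz}(j/k)/\hat M_{wz}(j/k)$. Mark the record as \emph{eligible} with probability $\exp\{-(\hat b\hat v+|\hat b|)/k\}$.

The nonzero entries of $M$ are at least $e^{-K}/K$. So this probability is $1-O(1/k)$, and $\hat b$ is within $\tilde O(n^{-2\sigma})$ of $(\log M_{wz})'(j/k)$. On the cell, $\log M_{wz}$ is affine with this last slope up to $O(k^{-s})$. The rank of an eligible record is therefore uniform on its cell, up to a density factor
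\[1+\tilde O\big(k^{-1}n^{-2\sigma}+k^{-s}\big)=1+\tilde O(n^{-1/2-\sigma}).\]
By \eqref{eq:prod}, at a cost $o(1)$, we may assume that the eligible ranks are independent and exactly uniform on their cells, given all cell memberships, instrument values and marks.

\medskip\noindent\textbf{Step 2: Numbers to be kept.} Let $N_{wj}$ be the number of records, eligible or not, with $W=w$ in the union over $z$ of the cells $(z,j)$. These are independent Poisson variables. Their means are
\begin{align*}
\mu_{wj}&=\frac{n_1}k\Big[\pi_w+k\nabla\sum_z\int_{j/k}^{u_{zj}}M_{wz}(u)\,du\Big]\\
&=\frac{n_1}k\Big[\pi_w+k\nabla(\hat M(j/k)h_j)_w+\tilde O(n^{-1/2-\sigma})\Big].
\end{align*}
Indeed, linearizing the integrals costs $k\max_j|h_j|^2\lesssim k/n$. Replacing $M$ by $\hat M$ costs $\|\hat M-M\|_\infty k|\nabla h_j|+\|\hat M'-M'\|_\infty|h_{j-1}|$. Both are $\tilde O(n^{-1/2-\sigma})$ by Lemma \ref{lem:fine}.

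We want independent Poisson numbers with means $\mu^*_{zj}=m_1\rho_z(1/k+\nabla h_{zj})$. Expanding the square roots, whose second order terms have relative size $\tilde O(k/n)$, gives
\begin{align}
2\sqrt{\mu_{wj}}&=2\sqrt{n_1\pi_w/k}+\sqrt{n_1}\,(Ah)_{wj}+\tilde O(k^{-1/2}n^{-\sigma}),\label{eq:in}\\
2\sqrt{\mu^*_{zj}}&=2\sqrt{m_1\rho_z/k}+\sqrt{m_1}\,(Bh)_{zj}+\tilde O(k^{-1/2}n^{-\sigma}).\label{eq:out}
\end{align}
Both vectors of remainders have Euclidean norm $o(1)$.

Let $S_{wj}=\tau(N_{wj}+V_{wj})$, with independent uniform variables $V_{wj}$ as in Lemma \ref{lem:root}. Since $\sum_{w,j}1/\mu_{wj}=O(k^2/n)\to0$, the vector $S$ is within $o(1)$ of $\mathcal N(2\sqrt\mu,I)$ in total variation.

Let $R=\sqrt{m_1/n_1}\,BA^+$, where $A^+$ is the Moore--Penrose inverse. By Lemma \ref{lem:norm} and $\kappa\ge\lambda+\varepsilon$, for large $n$ the map $A$ is injective and $\|R\|\le1$. With an independent standard normal vector $S_0$, define
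\[S^*=\big(2\sqrt{m_1\rho_z/k}\big)_{z,j}+RS+(I-RR^\top)^{1/2}S_0.\]
The first term of \eqref{eq:in} is constant in $j$. It is orthogonal to the range of $A$, because $\sum_j(Ax)_{wj}=0$. So $R$ sends it to zero, and $R\sqrt{n_1}Ah=\sqrt{m_1}Bh$. By \eqref{eq:out}, $S^*$ is within $o(1)$ of $\mathcal N(2\sqrt{\mu^*},I)$.

Let $N^*_{zj}$ be the integer nearest to $\tau^{-1}(S^*_{zj})$. By Lemma \ref{lem:root}, these numbers are jointly within $o(1)$ of independent Poisson$(\mu^*_{zj})$ variables.

\medskip\noindent\textbf{Step 3: Deletion.} Keep $N^*_{zj}$ eligible records of cell $(z,j)$, chosen at random. The mean demand is $(1+o(1))\lambda\rho_zn/k$. The supply is Poisson with mean $(1+o(1))p_z(j/k)n/k$. By Lemma \ref{lem:norm}, $p_z\ge(\lambda+\varepsilon)\rho_z$. Chernoff's bound and a union bound show that every supply suffices with probability tending to one.

The numbers $N^*_{zj}$ do not use the positions of the ranks within their cells. So, up to $o(1)$ in total variation, the kept pairs $(Z,U)$ form a Poisson process with intensity $m_1\rho_z\,du$. It has at least $m$ points with probability tending to one. Return $m$ of them, chosen and ordered at random. Since $T=\varphi_Z(U)$, the output is within $o(1)$ of $(P^*)^{\otimes m}$.\eop

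\subsection{Proof of part (ii)}

Choose a smooth $h$, vanishing at $0$ and $1$, for which the ratio in \eqref{eq:kappa} is less than $\lambda$. Let $f_{wz}$ be smooth functions, to be chosen below. For small $\eta$, define a law by
\[G^\eta_z=G_z+\eta h_z(G_z),\qquad M^\eta_{wz}=\frac{\pi_wM_{wz}\exp(\eta f_{wz})}{\sum_lM_{wl}\exp(\eta f_{wl})}.\]
The rows of $M^\eta$ still sum to $\pi_w$, so this law is in $\mathcal Q_s(2K)$. Let $P_n$ be the law with $\eta=n^{-1/2}$.

In the coordinate $u=G_z(t)$, the observed density is $M^\eta_{wz}(u+\eta h_z(u))(1+\eta h_z'(u))$. On the pairs $(w,z)$ of positive probability, it is bounded below and continuously differentiable in $\eta$, uniformly in $u$. Its score at zero is
\[\frac{(M_{wz}h_z)'}{M_{wz}}+f_{wz}-\frac1{\pi_w}\sum_lM_{wl}f_{wl}.\]
Take $f_{wz}$ uniformly close to the continuous function $-(M_{wz}h_z)'/M_{wz}$. The score is then uniformly close to $(Mh)_w'/\pi_w$. So the Fisher information $J$ of one observation is as close as we wish to the numerator in \eqref{eq:kappa}.

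In the experiment, the density is $\rho_z(1+\eta h_z')$, and the information $J^*$ is the denominator in \eqref{eq:kappa}. We can therefore arrange that $J<\lambda J^*$.

By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the distance between the two laws of the $n$ observations tends to $2\Phi(\sqrt J/2)-1$, where $\Phi$ is the standard normal distribution function. The distance between the two experiments of size $m$ tends to $2\Phi(\sqrt{\lambda J^*}/2)-1$. A generator cannot increase total variation. By the triangle inequality,
\[\liminf_{n\to\infty}\max\{\err(\mathcal A_n,P),\err(\mathcal A_n,P_n)\}\ge\Phi(\sqrt{\lambda J^*}/2)-\Phi(\sqrt J/2)>0.\]\eop

\end{document}
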